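# Zero-error Stopping Tests for Infinite-Horizon DEC-POMDPs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Error-bounded algorithms for discounted DEC-POMDPs can show that a policy is within ε of optimal. In general they cannot show that it is optimal, even when it is a small policy graph found in the first few iterations. In this paper, we introduce a finite stopping test (β-**TEST**) that can certify an error of zero against all history-dependent policies. The test is sound for every DEC-POMDP. Our main theorem shows that it is also complete when sensors are noisy, the state mixes, and the policy graph is ergodic. It then computes, to any precision, the graph's *margin*, a decentralized analogue of the action gap. Every such graph with positive margin is certified optimal in finite time. It remains exactly optimal in all nearby models, and sufficiently delayed communication cannot improve on it at all. When actions affect only rewards, a positive margin by itself forces a finite optimal graph. The proofs rest on an entropy inequality which shows that agents cannot coordinate on rare events.

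## 1. INTRODUCTION

The decentralized partially observable Markov decision process (DEC-POMDP) models a team whose members share a reward but act on private observations. Finite-horizon planning is NEXP-complete [4]. Exact infinite-horizon planning is undecidable even for one agent [15].

Research has therefore turned to error bounds. Dibangoye, Mouaddib and Chaib-draa [10] proposed to improve finite policy graphs over a small set of distributions over histories. Their bound involves a stopping tolerance and the density of that set, and they left open how to choose the set. This raises a basic question. Can finitely many distributions prove that a policy graph is *exactly* optimal, so that planning can stop for good?

Approximating the optimal value does not answer the question. A better policy may differ from the current one only at late times, or on very unlikely histories, and so gain less than any fixed tolerance. Checking best responses does not answer it either. Two agents may gain by deviating together on rare histories where neither would gain alone.

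In this paper, we show that sensor noise removes this obstacle. Rare events seen by different agents seldom coincide, so a rare joint deviation is almost a sum of individual ones. Deviations that are not rare can be seen at finite precision. We obtain the following results, for any number of agents and any discount factor.

- A finite test gives a valid error-bound, possibly zero, in every DEC-POMDP (Theorem 1).
- For ergodic graphs in noisy, mixing models, the test determines the margin within κ using histories of length $O(\log(2/\kappa))$. It certifies zero error exactly when the margin is positive (Theorem 2 and Corollary 1).
- If, in addition, actions affect only rewards, then every policy with positive margin is an ergodic graph (Theorem 3).

The results are theoretical. The constants are large, and we do not claim that every model has a finite optimal graph.

## 2. BACKGROUND AND RELATED WORK

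We first define the model, policy graphs and the margin, and then discuss earlier guarantees.

### 2.1 The DEC-POMDP Model

There are $n$ agents, a finite state set $S$, and finite sets $A=\prod_i A^i$ and $\Omega=\prod_i\Omega^i$ of joint actions and observations, with $|A|\ge2$. The initial state has law $b_0$. Action $a$ in state $s$ earns $R(s,a)$ and leads to $s'$ with probability $P(s'|s,a)$. A joint observation $\omega$ is then drawn with probability $O(\omega|a,s')$, and agent $i$ sees $\omega^i$.

The discount factor is $\gamma\in(0,1)$. We scale rewards into $[0,1-\gamma]$, so that values lie in $[0,1]$. Algorithms receive rational data.

The model is **noisy** if $q:=\min O(\omega|a,s')>0$. It is **mixing** if, for some $L$, every product of $L$ matrices $P(\cdot|\cdot,a)$ has positive entries. Both properties hold for almost every choice of $P$ and $O$, although they fail in benchmarks with deterministic sensors or absorbing states. Sensor errors may be correlated across agents.

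#### 2.1.1 Policy Graphs

A policy of agent $i$ maps its observation histories to actions. Randomized policies are mixtures of these and need no separate treatment.

A policy graph $\delta^i$ has a finite node set, a start node, an action at each node, and a successor for each node and observation. A joint graph is $\delta=(\delta^1,\dots,\delta^n)$. The joint node $x_t$ is a function of the observations, so it is defined even when the agents do not take the graph's actions.

Let $X^i_t$ be the set of nodes reached from the start node by words of length $t$. Put

$$Z_t=S\times\prod_i X^i_t,\qquad Z=\bigcup_{t\ge0}Z_t .$$

The set $Z$ is finite. We call $\delta$ **ergodic** if there is an $L$ such that, for all $i$ and $t$, every node of $X^i_t$ reaches every node of $X^i_{t+L}$ by a word of length $L$.

Every strongly connected graph is ergodic, whether periodic or not. So is every sliding window of observations with an eventually periodic clock. A graph that stores a private observation forever is not. Mixing and ergodicity persist when $L$ increases, so we use one $L$ for both.

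#### 2.1.2 Optimization Criterion

A *root* $\rho$ is either the initial condition $\rho_0=(b_0,x_0)$ or a pair $z=(s,x)\in Z$. Time and histories are counted from the root. Let $v^\pi(\rho)$ be the expected discounted reward of a joint policy $\pi$. The goal is to attain $v^*=\max_\pi v^\pi(\rho_0)$.

Let $\tau$ be the first time at which $\pi$ takes a joint action different from that of $\delta$. The *weight* of this deviation is $w(\pi,\rho)=\mathbb E[\gamma^\tau]$, where $\gamma^\infty=0$. The **margin** of $\delta$ is

$$g=\inf_{\pi:\,w(\pi,\rho_0)>0}\ \frac{v^\delta(\rho_0)-v^\pi(\rho_0)}{w(\pi,\rho_0)} .$$

The same definition applies to any joint policy in place of $\delta$. The two policies earn the same rewards before $\tau$, so $g\in[-1,1]$. Moreover, $\delta$ is optimal if and only if $g\ge0$.

For an optimal policy of a fully observable MDP, $g$ is the smallest action gap at a reachable state. In general, $g>0$ means that $\delta$ stays optimal when the team is paid a small bonus for its first deviation.

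### 2.2 Related Work

Policy iteration for DEC-POMDPs [3] stops when the discounted tail is small. Methods based on distributions over histories give tighter finite-horizon and ε-optimal guarantees [8, 9, 10]. Memory-bounded methods optimize within a fixed class of controllers [2, 18]. None of these guarantees termination with an exactly optimal infinite-horizon policy.

For one agent, exact finite solutions go back to finitely transient policies [19] and to policy iteration over controllers [11]. Filter stability yields near-optimal finite windows [13]. Teams that share their histories with a fixed delay reduce to POMDPs [16]. We know of no earlier test with a completeness guarantee for exact optimality in a general class of teams that share nothing.

We use several known ideas. Revealing an old part of the joint history is a standard way to bound values from above [14, 17]. Lemma 2 is a filter stability argument. Lemma 3 is a hypercontractive estimate in the sense of Ahlswede and Gács [1], who treated independent repetitions. Its proof combines the comparison principle of Holley and Stroock [12] with conditioning on separating sites, as in block factorization of entropy [6]. Our contribution is the completeness theorem and the decomposition of deviations behind it.

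## 3. A NEW STOPPING TEST

In this section, we present β-**TEST** and prove that its certificates are valid. The model and the graph are arbitrary here.

### 3.1 Test Distributions

For $\beta\in[-1,1]$, define the *gain*

$$G_\beta(\pi,\rho)=v^\pi(\rho)-v^\delta(\rho)+\beta\,w(\pi,\rho).$$

Thus $g\ge\beta$ if and only if $G_\beta(\pi,\rho_0)\le0$ for all $\pi$. Let $G^N_\beta$ count only rewards and first deviations at times before $N$. Then

$$|G_\beta-G^N_\beta|\le2\gamma^N. \tag{1}$$

A policy is *$k$-late* from $\rho$ if $\tau\ge k$ almost surely. The pair $(\rho,k)$ stands for the distribution over histories obtained by running $\delta$ for $k$ steps from $\rho$. The test uses the finite set

$$B_W=\{(\rho_0,k):0\le k<W\}\ \cup\ \{(z,W):z\in Z\}.$$

> **β-TEST**$(\delta,W,H)$
>
> 1. For each $(\rho,k)\in B_W$, enumerate the $k$-late joint policy trees of depth $k+H$ with $\Pr(\tau=k)>0$.
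> 2. Accept if each of them satisfies $G_\beta^{k+H}(\pi,\rho)<-2\gamma^{k+H}$.

**Figure 1: The test with window $W\ge1$ and lookahead $H\ge1$.**

### 3.2 Theoretical Analysis

The certificate covers a larger class of policies than the model allows. Call a policy *Δ-delayed* if, at time $t$, each agent may also use all states and joint observations up to time $t-\Delta$.

**THEOREM 1.** *If β-**TEST**$(\delta,W,H)$ accepts, then $G_\beta(\pi,\rho_0)\le0$ for every $(W+H)$-delayed policy $\pi$. In particular, $g\ge\beta$ and*

$$v^*-v^\delta(\rho_0)\le\max(0,-\beta).$$

PROOF. All policies in this proof are $(W+H)$-delayed. They receive no shared information during the steps that the test examines. By (1), if $(\rho,k)\in B_W$ and $\pi$ is $k$-late with $\Pr(\tau=k)>0$, then $G_\beta(\pi,\rho)<0$.

Let $\Gamma$ be the supremum of $G_\beta(\pi,z)$ over $z\in Z$ and $W$-late $\pi$. We have $0\le\Gamma\le2$. A $W$-late policy with positive gain must be $(W+1)$-late. Condition on its first transition and joint observation. What remains is a $W$-late delayed policy from a root in $Z$, so the original gain is at most $\gamma\Gamma$. Hence $\Gamma\le\gamma\Gamma$, and $\Gamma=0$.

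Now start from $\rho_0$. If $\pi$ is $W$-late, conditioning on the initial state bounds its gain by $\Gamma=0$. Otherwise the least $k$ with $\Pr(\tau=k)>0$ is below $W$, and the gain is negative. The error-bound follows from $0\le w\le1$. □

A negative β is a loss that the decision-maker accepts, while $\beta=0$ asks for exact optimality. It remains to show that the test accepts when it should. The difficulty is that a root $z$ tells every agent an old state and the old nodes of the others. We must show that this information creates no profitable deviation, however rare.

## 4. ZERO-ERROR ALGORITHMS

We now turn the test into an algorithm and prove that it is complete.

### 4.1 Exact Search Algorithm

The algorithm **EXACT** enumerates all triples $(\delta,W,H)$ and returns the first graph accepted with $\beta=0$. Graphs proposed by a heuristic solver may be tried first. By Theorem 1, any output is optimal.

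For the rest of this section, the model is noisy and mixing and $\delta$ is ergodic. Let $p_0$ be the least entry in any product of $L$ transition matrices. Longer products also have entries at least $p_0$. Put

$$p=p_0q^{2L},\qquad \zeta_k=2(1-p)^{\lfloor k/L\rfloor}.$$

A joint observation word determines the actions of $\delta$. Therefore, from any root and for any $k\ge L$,

$$\Pr(\omega_1\cdots\omega_k=u,\ s_k=s)\ge p_0q^k\quad\text{for all }u,s. \tag{2}$$

This bound is at least $p$ when $k\le2L$.

### 4.2 Convergence and Error-bound

We first show that revealing an old root is worth little in absolute terms.

**LEMMA 1.** *If $\pi$ is $k$-late from $z\in Z$, then $G_g(\pi,z)\le\gamma^k\zeta_k$.*

PROOF. Let $M_k\le2$ be the maximum of $\gamma^{-k}G_g(\pi,z)$ over such pairs. It is attained, because the policy space is compact and the gain is continuous. It suffices to prove $M_{k+L}\le(1-p)M_k$.

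Let $z=(s_0,x)\in Z_t$ and $\pi$ attain $M_{k+L}$. For a joint word $u$ of length $L$, let $\pi_u$ be the continuation of $\pi$, and let $x\cdot u$ be the joint node reached. Define

$$f(s,u)=\gamma^{-k}G_g(\pi_u,(s,x\cdot u)).$$

Each $f(s,u)$ is at most $M_k$. Their average is $M_{k+L}$, and each has probability at least $p$ by (2). Hence

$$f(s,u)\ge M_k-(M_k-M_{k+L})/p\quad\text{for all }s,u. \tag{3}$$

By ergodicity, choose for each $y\in X^i_{t+L}$ a word $u^i(y)$ of length $L$ leading from $x^i$ to $y$. Define a policy from $\rho_0$ as follows. Agent $i$ follows $\delta^i$ for $t+L$ steps. If it is then at node $y$, it continues with $\pi^i_{u^i(y)}$.

This policy uses only private information, so its gain $G_g$ is at most zero. That gain is $\gamma^{t+L+k}$ times an average of values of $f$. The right side of (3) is therefore at most zero, which is the required inequality. □

When only one agent deviates, the error is proportional to the weight.

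**LEMMA 2.** *Let $W\ge L$. If $\pi$ is $W$-late from $z\in Z$ and differs from $\delta$ only for agent $i$, then $G_g(\pi,z)\le\zeta_W\,w(\pi,z)$.*

PROOF. Let $z\in Z_t$, and let $u$ be a word of agent $i$ of length $k\ge W$. Under $\delta$, let $\nu_{z,u}$ be the conditional law of the hidden part $y=(s_k,x_k^{-i})$ given $u$.

Cut $u$ into $\lfloor k/L\rfloor$ pieces with lengths between $L$ and $2L$. For one piece, let $\Pi(y,y')$ be the probability of observing it and moving from hidden part $y$ to $y'$. By (2) and ergodicity, $p\le\Pi(y,y')\le1$ for all hidden parts allowed at those two times.

Conditioned on $u$, the hidden parts at the cuts form a Markov chain. Its transition probabilities are

$$\frac{\Pi(y,y')f(y')}{\sum_{y''}\Pi(y,y'')f(y'')}\ \ge\ p\,\frac{f(y')}{\sum_{y''}f(y'')},$$

where $f$ is the likelihood of the remaining observations. Each transition thus contracts $\ell_1$ distances by $1-p$. It follows that $\|\nu_{z,u}-\nu_{z',u}\|_1\le\zeta_k$ for every $z'\in Z_t$ with the same node of agent $i$.

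Choose a history $h$ of length $t$ leading to that node. The belief after $hu$ from $\rho_0$ is a mixture of these $\nu_{z',u}$. So it is within $\zeta_k$ of $\nu_{z,u}$.

Suppose $\pi$ first deviates at $u$. Let $\phi(y)\in[-1,1]$ be its continuation value minus that of $\delta$. From $\rho_0$, agent $i$ could deviate only at $hu$ and use the same continuation. By the definition of $g$, the mean of $g+\phi$ under its belief there is at most zero. The mean under $\nu_{z,u}$ is therefore at most $\zeta_W$. Multiply by $\gamma^k\Pr(u)$ and sum over the words at which $\pi$ first deviates. □

The next lemma says that rare private events seldom coincide. Its exponent does not depend on the length of the histories. Put $r=\lceil4/p^3\rceil$ and $\alpha=p^r/4$.

**LEMMA 3.** *Run $\delta$ from any root. Let $E$ depend on finitely many observations of one agent, and $F$ on finitely many observations of another. If both have probability at most $m\le1$, then $\Pr(E\cap F)\le m^{1+\alpha}$.*

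PROOF. Let $\mathbb P$ be the law of the first $NL$ steps, with $N$ large enough to determine both events. Let $U,V$ be the two agents' observation sequences. Assume $\mathbb P(E\cap F)>0$, and put $\mathbb Q=\mathbb P(\cdot\,|E\cap F)$.

For a random variable $Y$, let $D(Y)$ be the relative entropy of its $\mathbb Q$-law with respect to its $\mathbb P$-law. Then $D(Y)\le D:=-\ln\mathbb P(E\cap F)$, while $D(U),D(V)\ge-\ln m$. It suffices to prove

$$D(U)+D(V)\le(2-2\alpha)D. \tag{4}$$

*Step 1: some sparse set of times carries at most half of $D$.* Let $Y_0$ be the root, viewed as a constant, and let $Y_j=(s_{jL},x_{jL})$ for $j\ge1$. Under $\mathbb P$ this is a Markov chain. By (2) and ergodicity, its transition matrices $\Pi_j$ have all entries at least $p$. Put

$$e_j=\mathbb Q(Y_j=\cdot\mid Y_0,\dots,Y_{j-1})-\Pi_j(Y_{j-1},\cdot).$$

The chain rule and Pinsker's inequality give $\sum_j\mathbb E_{\mathbb Q}\|e_j\|_1^2\le2D$.

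Split $\{1,\dots,N\}$ into its $r$ residue classes $J$ modulo $r$. Fix $j\in J$, and let $\mathcal G$ be generated by the earlier variables with indices in $J$. By telescoping, the conditional laws of $Y_j$ given $\mathcal G$ under $\mathbb Q$ and $\mathbb P$ differ by

$$\sum_{l=\max(j-r,0)+1}^{j}\mathbb E_{\mathbb Q}\big[e_l\,\Pi_{l+1}\cdots\Pi_j\mid\mathcal G\big].$$

Each matrix contracts zero-sum vectors by $1-p$ in $\ell_1$. Relative entropy with respect to a law with entries at least $p$ is at most $1/p$ times the squared $\ell_1$ distance. By Cauchy–Schwarz, index $j$ contributes at most

$$p^{-2}\sum_{l\le j}(1-p)^{j-l}\,\mathbb E_{\mathbb Q}\|e_l\|_1^2$$

to the chain rule for $D(Y_J)$. Summing over all $j$ gives $\sum_J D(Y_J)\le2D/p^3$. We fix a class with $D(Y_J)\le D/2$.

*Step 2: an inequality for one stretch.* The times $jL$ with $j\in J$ cut the trajectory into stretches of length between $L$ and $rL$. Given $Y_J$, the stretches are independent under $\mathbb P$.

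In one stretch, the two agents' words have a conditional law $\mu$ supported on a product set. Indeed, each word need only lead to its own agent's end node, if one is prescribed. By (2), $\mu\ge p^r$ on that set.

Let $\nu$ be any law on the set, and put $f=\nu/\mu$. Write $d,d_U,d_V$ for the relative entropies of $\nu$ and its two marginals with respect to $\m$ and its marginals. Consider

$$\inf_{\varphi>0}\ \sum_{u,v}\mu(u,v)\,\big(f\ln(f/\varphi)-f+\varphi\big).$$

This infimum is $d$ when $\varphi$ ranges over constants. It is $d-d_U$ over functions of $u$, and $d-d_V$ over functions of $v$.

With counting measure in place of $\mu$, the first infimum is at most the sum of the other two. This is subadditivity of entropy for product measures [5, Chapter 4]. The summands are nonnegative and $p^r\le\mu\le1$, so $p^r d\le(d-d_U)+(d-d_V)$. That is,

$$d_U+d_V\le(2-p^r)\,d. \tag{5}$$

*Step 3: combining the stretches.* Apply (5) to the $\mathbb Q$-law of each stretch, given $Y_J$ and both agents' earlier words. Average and sum over the stretches. In the two marginal terms, removing the other agent's earlier words from the conditioning can only decrease relative entropy, by convexity. The chain rule now gives

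$$D(U,Y_J)+D(V,Y_J)-2D(Y_J)\le(2-p^r)\,(D-D(Y_J)).$$

Hence $D(U)+D(V)\le2D-p^r(D-D(Y_J))\le(2-p^r/2)D$, which is (4). □

We can now bound every joint deviation relative to its weight.

**LEMMA 4.** *There is a constant $C_0$, computable from $n,\gamma,q,p,L$, with the following property. If $0<\kappa\le1$ and $W\ge C_0\log(2/\kappa)$, then every $W$-late policy $\pi$ from $z\in Z$ satisfies*

$$G_g(\pi,z)\le\tfrac\kappa2\,w(\pi,z).$$

PROOF. Let $K$ be the least integer with $2(n+2)\gamma^K\le\kappa/8$. Define $\theta\in(0,1)$ by

$$\frac{2(n+2)\,n^2\,\theta^\alpha}{(1-\gamma)(q\gamma)^K}=\frac\kappa8 .$$

Both $K$ and $\log(1/\theta)$ are $O(\log(2/\kappa))$. We can therefore choose $C_0$ so that

$$W\ge L\quad\text{and}\quad\zeta_W\le\kappa\,\theta\gamma^K/(8n).$$

Let $\tau^i$ be the first time at which $\pi^i$ and $\delta^i$ prescribe different actions along agent $i$'s observations. Then $\tau=\min_i\tau^i$. Let $\sigma$ be the second smallest $\tau^i$, counting ties, with $\sigma=\infty$ if $n=1$.

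Probabilities below refer to running $\delta$ from $z$. This does not change the law of the trajectory up to $\tau$. Write $w=\mathbb E\gamma^\tau$ and $m_t=\Pr(\tau\le t)$. Let $T$ be the first time with $m_T>\theta$, and put $c=\max(W,T-K)$. Both may be infinite.

We split $\pi$ into $n+1$ policies.

- In $\pi_i$, agent $i$ follows $\pi^i$ if $\tau^i<c$, and follows $\delta^i$ otherwise. All other agents follow $\delta$.
- In $\pi_0$, each agent $i$ follows $\pi^i$ if $\tau^i\ge c$, and follows $\delta^i$ otherwise.

These are valid policies, since an agent knows $\tau^i$ when that time arrives.

*The parts gain little.* Lemma 2 gives

$$\sum_{i=1}^n G_g(\pi_i,z)\le n\zeta_Ww\le\kappa w/8 .$$

If $T=\infty$, then $\pi_0=\delta$. Otherwise $w\ge\theta\gamma^T$, and Lemma 1 gives

$$G_g(\pi_0,z)\le\zeta_W\gamma^{T-K}\le\kappa w/8 .$$

*The parts account for almost all of the gain.* Consider

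$$\Xi=G_g(\pi,z)-\sum_{i=0}^nG_g(\pi_i,z).$$

All these policies follow $\delta$ before $\tau$. We may thus condition each gain on the same trajectory of states and observations up to time $\tau$. Each conditional gain has absolute value at most $2\gamma^\tau$.

If $\tau\ge c$, then $\pi_0$ continues as $\pi$, and the other parts continue as $\delta$. The contribution to $\Xi$ is zero.

If $\tau<c$, call the trajectory *crowded* when some continuation of the observations has $\sigma<\tau+K$. Suppose it is not crowded, and let $i$ be the agent that deviates at $\tau$. For the next $K$ steps, $\pi$ agrees with $\pi_i$ and every other part agrees with $\delta$, whatever is observed. The contribution is then at most $2(n+2)\gamma^{\tau+K}$ in absolute value. Consequently

$$|\Xi|\le2(n+2)\Big(\gamma^Kw+\mathbb E[\gamma^\tau;\ \tau<c,\ \text{crowded}]\Big). \tag{6}$$

Given a crowded trajectory, the event $\sigma<\tau+K$ has probability at least $q^K$. Also, $W\le\tau<c$ implies $\tau+K<T$. Hence

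$$\mathbb E[\gamma^\tau;\ \tau<c,\ \text{crowded}]\le(q\gamma)^{-K}\sum_{t<T}\gamma^t\Pr(\sigma\le t).$$

Each event $\{\tau^i\le t\}$ depends on one agent and has probability at most $m_t$. For $t<T$, Lemma 3 gives

$$\Pr(\sigma\le t)\le n^2m_t^{1+\alpha}\le n^2\theta^\alpha m_t .$$

Finally, $\sum_t\gamma^tm_t=w/(1-\gamma)$. By the choice of $K$ and $\theta$, inequality (6) gives $|\Xi|\le\kappa w/4$. Adding the bounds for the parts proves the lemma. □

**THEOREM 2.** *Let the model be noisy and mixing, and let $\delta$ be ergodic with margin $g$. There is a constant $C$, computable from $n,\gamma,q,p,L$, such that β-**TEST**$(\delta,W,H)$ accepts whenever*

$$0<\kappa\le1,\qquad -1\le\beta\le g-\kappa,\qquad W\ge C\log(2/\kappa),\qquad H\ge CW .$$

*Consequently, $g$ is computable to any precision. For a fixed model and graph, precision $\kappa$ takes time $\exp(\mathrm{poly}(1/\kappa))$.*

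PROOF. Take $(\rho,k)\in B_W$ and a tree examined by the test. Extend the tree to a policy $\pi$. Then

$$G_\beta(\pi,\rho)\le G_g(\pi,\rho)-\kappa\,w(\pi,\rho)\le-\tfrac\kappa2\,w(\pi,\rho).$$

The last inequality follows from the definition of $g$ when $\rho=\rho_0$, and from Lemma 4 otherwise.

Since $\Pr(\tau=k)>0$ and every joint word of length $k$ has probability at least $q^k$, we have $w(\pi,\rho)\ge(\gamma q)^k$. By (1), the tree passes as soon as $8\gamma^H<\kappa q^W$. This holds for a suitable $C\ge C_0$.

To approximate $g$, run the test on a grid of values β with spacing κ. Return the largest accepted value, or $-1$ if there is none. By Theorem 1 and the first part of this proof, the answer is within $2\kappa$ of $g$. The trees have depth $O(\log(2/\kappa))$, which gives the running time. □

Thus a certificate of exact optimality needs only trees whose depth is logarithmic in $1/g$. No density assumption on $B_W$ is required.

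**COROLLARY 1.** *Under the assumptions of Theorem 2, the test accepts $\delta$ with $\beta=0$ for some $W,H$ if and only if $g>0$. In that case:*

1. ***EXACT** halts with an optimal policy.*
2. *The graph $\delta$ is exactly optimal in every model whose parameters $(b_0,P,O,R,\gamma)$ are sufficiently close.*
3. *For some finite Δ, revealing all states and observations to all agents with delay Δ leaves the optimal value unchanged.*

PROOF. Acceptance consists of finitely many strict inequalities, continuous in β and in the model parameters. Because $O>0$, nearby models have the same list of trees to check. Acceptance at $\beta=0$ therefore persists for nearby models and for some $\beta>0$. All the claims now follow from Theorems 1 and 2. □

Approximating $g$ decides whether $\delta$ is optimal unless $g=0$. This boundary case is negligible in the following sense. Fix everything except $R$. Then $g$ is an infimum of linear functions of $R$, so it is concave. If it is positive at one reward function, it vanishes at most once on each ray from that point, and hence only on a set of measure zero.

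## 5. ANALYTICAL EVALUATIONS

We now examine the scope of the result on two classes of models.

### 5.1 Monitoring Problems

In a *monitoring problem*, $P$ and $O$ do not depend on the actions. The agents watch a hidden process and must coordinate their responses to it.

Positive margins occur here. Suppose states are drawn independently from a positive law, sensors are noisy, and the best initial action and the best one-observation decision rule are unique. Conditioning on earlier observations shows that a deviation at time $t$ loses at least a constant times $\gamma^t\Pr(\tau=t)$. By Corollary 1, the same graph stays optimal on an open set of models, including models with control and signalling.

For general monitoring problems, we need not assume that a finite optimal graph exists.

**THEOREM 3.** *In a noisy, mixing monitoring problem, every joint policy with positive margin is realized by an ergodic graph. Hence **EXACT** halts if and only if some joint policy has positive margin.*

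PROOF. Let the margin be $g>0$. Fix a time $t$, and let $d$ be the policy's decision rule at that time. Write $V(d')$ for the expected reward of a rule $d'$ at time $t$. Changing only this rule shows that

$$V(d)-V(d')\ge g\Pr(d'\ne d). \tag{7}$$

For $k\le t$, let $d_k$ be a best rule that uses only the last $k$ observations. Put $m_k=\Pr(d_k\ne d)$, and note that $d_t=d$. Constants below do not depend on $t$.

*Exponential decay.* Let $N_j$ be the best expected one-step reward available $j$ steps after a commonly known state, maximized over that state. Conditioning on the trajectory up to time $t-k$ gives $V(d)\le N_k$.

Take a rule attaining $N_{j+L}$ and freeze its first $L$ observations. As in (3), the resulting rule earns at least $N_j-(N_j-N_{j+L})/p$ from every state. For $j+L\le k$, this is at most $V(d_k)$, so

$$N_{j+L}-V(d_k)\le(1-p)\,(N_j-V(d_k)).$$

Iterating and using (7) gives $m_k\le\zeta_k/g$.

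*Doubly exponential decay.* Choose $J\ge L$ with $\zeta_J\le g/2$. For $J\le k\le t$, put $m=m_k+m_{k-J}$, and take $k$ large enough that $m\le1$.

Let $E$ be the event $d^i\ne d^i_k$. Take a history $h\in E$, and let $u$ be its last $k$ observations. For an action $a$ of the other agents, define

$$\phi(a)=R(s_t,d^i(h),a)-R(s_t,d^i_k(u),a).$$

By (7), $\mathbb E[\phi(d^{-i})\mid h]\ge g$. By the optimality of $d_k$, $\mathbb E[\phi(d_k^{-i})\mid u]\le0$.

The contraction in the proof of Lemma 2 shows that the laws of $s_{t-k+J}$ given $h$ and given $u$ are within $\zeta_J$. Given that state and $u$, the later trajectory is independent of the rest of $h$. The two conditional means of $\phi(d^{-i}_{k-J})$ therefore differ by at most $g/2$.

Let $F=\{d^{-i}\ne d^{-i}_{k-J}\}$ and $F'=\{d_k^{-i}\ne d^{-i}_{k-J}\}$. Since $|\phi|\le1$, we obtain $g/4\le\Pr(F|h)+\Pr(F'|u)$. Averaging over $h\in E$ gives

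$$\tfrac g4\Pr(E)\le\Pr(E\cap F)+\mathbb E\big[\Pr(E|u)\,\mathbf 1_{F'}\big].$$

The events $E,F,F'$ have probability at most $m$. Each of $F,F'$ is a union of $n-1$ events private to agents other than $i$. By Lemma 3, the first term is at most $nm^{1+\alpha}$.

For the second term, the event $\{\Pr(E|u)>m^{\alpha/4}\}$ is private to agent $i$ and has probability at most $m^{1-\alpha/4}$. By Lemma 3 again, that term is at most $m^{1+\alpha/4}+nm^{(1-\alpha/4)(1+\alpha)}$. Summing over $i$ yields

$$m_k\le\frac{12n^2}{g}\,(m_k+m_{k-J})^{1+\alpha/4}.$$

Together with $m_k\le\zeta_k/g$, this implies $m_k\le m_{k-J}^{1+\alpha/8}$ for all $k$ beyond a constant.

*Finite memory.* The decay is doubly exponential, so there is a constant $W$ such that $m_k+m_{k+1}<q^{k+1}$ for $W\le k<t$. Distinct rules on $k+1$ observations disagree with probability at least $q^{k+1}$. Hence $d_W=d_{W+1}=\dots=d_t=d$ whenever $t\ge W$.

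By mixing, the joint law of $s_t$ and the last $W$ observations converges. By (7), the optimal window rule beats every other by at least $gq^W$. It is therefore eventually constant. A sliding window with an eventually constant rule is an ergodic graph, and **EXACT** halts by Corollary 1.

Conversely, any graph accepted at $\beta=0$ is also accepted at some $\beta>0$. It has positive margin by Theorem 1. □

### 5.2 Noiseless Sensors

The optimal value of every discounted model can be approximated. The margin cannot, so Theorem 2 does not follow from discounting and mixing alone.

**PROPOSITION 1.** *In mixing monitoring problems without the noise assumption, it is undecidable whether $g\ge(1-\gamma)/4$ or $g\le-(1-\gamma)/4$, given that one of these holds. This is so even for one agent and a one-node graph.*

PROOF. For a rational probabilistic automaton, it is undecidable whether some word is accepted with probability at least $3/4$ or every word with probability at most $1/4$, given that one of these holds [7, 15].

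Add a letter that resets the automaton, and feed it uniformly random letters. The state consists of the automaton's state and the last letter, and the agent observes the letter. Keep only reachable states. The reset makes the model mixing.

The agent may *pass*, earning $(1-\gamma)/2$, or *bet*, earning $1-\gamma$ in an accepting state and zero otherwise. Let $\delta$ always pass. If some word has acceptance probability at least $3/4$, betting once after it shows that $g\le-(1-\gamma)/4$. Otherwise every bet loses at least $(1-\gamma)/4$ in conditional expectation, so $g\ge(1-\gamma)/4$. □

## 6. CONCLUSION

We have given a finite test that can certify exact optimality in an infinite-horizon DEC-POMDP. For ergodic graphs in noisy, mixing models, it succeeds precisely when the margin is positive. The distributions that it needs are short runs of the graph itself. The reason is that rare joint deviations split into individual ones, while the remaining deviations are visible at finite precision.

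Three questions remain open. We do not decide the case of zero margin. Our completeness proof does not cover non-ergodic graphs, such as those that keep a private observation forever. Finally, the constants are far from practical. Since Theorem 1 holds for every choice of $W$ and $H$, it would be useful to learn how small they can be on standard domains.
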